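\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Tt}{\tilde{\theta}}

\title{A Short Proof of the Generalization Guarantees\\ of Decentralized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler, self-contained proof of the main theorem of \citet{lebars2024}: for convex, Lipschitz and smooth losses, every agent running Decentralized Stochastic Gradient Descent (D-SGD) satisfies the generalization bound of centralized SGD, whatever the communication graph. We compare the algorithm with a run that skips one example, drawn uniformly from the whole network. All agents are then equally likely to be perturbed, and the analysis reduces to one scalar inequality. The constant and the range of stepsizes are unchanged, and only the rows of the mixing matrix need to sum to one. The same argument proves their strongly convex bound, with half the constant, and their non-convex bound.
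\end{abstract}

\section{Introduction}

A learning algorithm generalizes when its output depends little on any single training example \citep{bousquet2002}. \citet{hardt2016} applied this principle, known as \emph{algorithmic stability}, to SGD. For a convex, $L$-Lipschitz and $\beta$-smooth loss, $N$ examples and stepsizes $\eta_t\le 2/\beta$, they bounded the expected generalization error by $2L^2\sum_t\eta_t/N$.

In D-SGD \citep{nedic2009,lian2017}, $m$ agents hold $n$ examples each and combine local gradient steps with averaging over a graph. \citet{richards2020} obtained the centralized bound, with $N=mn$, when the gradient step precedes the averaging (Variant~A). When the two are done in parallel (Variant~B), the first bounds contained an extra term that grows as the graph becomes sparser \citep{sun2021,zhu2022,taheri2023}. \citet[Theorem~3.1]{lebars2024} removed this term and proved the centralized bound for the model of each agent.

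Later work has mostly widened the setting. \citet{zeng2025} relax the Lipschitz and smoothness assumptions, with an analysis that controls a consensus error between neighbors. \citet{wang2026a} allow Markov sampling; their bound for Variant~B admits larger stepsizes but involves the spectral gap. \citet{wang2026b} study high-probability bounds and local models on time-varying graphs, and \citet{liang2026} study push-sum methods. To our knowledge, the simplest existing proof of the theorem of Le Bars et al.\ is the original one.

That proof, like the one of Richards and Rebeschini, replaces a fixed example of a fixed agent and follows the perturbation across the graph. It expresses the effect on each agent through powers of the mixing matrix, and these cancel at the end, on averaging over the replaced example. We show that the perturbation does not need to be followed.

\subsection{Contributions}

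\textbf{(1)} In Section~\ref{sec:general}, we prove the convex theorem at full strength, without quoting any stability result. The proof has \textbf{no second dataset, no case distinction and no matrix recursion} (Table~\ref{tab:steps}).

\smallskip\noindent
\textbf{(2)} In Section~\ref{sec:strong}, the same argument gives $2L^2/(\mu mn)$ for $\mu$-strongly convex losses, where \citet[Theorem~3.3]{lebars2024} have $4L^2/(\mu mn)$.

\smallskip\noindent
\textbf{(3)} In Section~\ref{sec:nonconvex}, we recover their non-convex bound (their Theorem~4.1) for both variants at once. We do not revisit their optimization-dependent refinement.

\begin{table}[t]
\centering\small
\caption{Steps in the two proofs of the convex theorem. Lemma numbers in the middle column refer to \citet{lebars2024}.}
\label{tab:steps}
\medskip
\begin{tabular}{p{3.1cm}p{6.4cm}p{5cm}}
\toprule
Step & Original proof & This paper\\
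\midrule
Link to generalization & Independent copy of the dataset and exchange of examples (Lemma~2.2, quoted) & Two expectations of one function\\[3pt]
Gradient map & Expansivity (Lemma~A.3, quoted), with $W_{kk}=0$ treated apart & Same fact, proved in Lemma~\ref{lem:step}, with no exception\\[3pt]
One iteration & Three cases and a growth recursion (Lemma~A.4, quoted) & One identity\\[3pt]
$T$ iterations & A recursion in $\RR^m$ for each example, solved with powers of $W$, then averaged & $\delta_{t+1}\le\delta_t+\eta_tL/(mn)$\\
\bottomrule
\end{tabular}
\end{table}

\smallskip
The individual tools are known. Skipping an example, and the resulting inequality~\eqref{eq:link}, are used for centralized methods by \citet{schliserman2022}. \citet{taheri2023} apply this device to the network average of decentralized gradient descent, together with consensus estimates. Stating stability through a random index is standard \citep[Chapter~13]{shalev2014}. Counting the examples read at each step, instead of using the law of the sampler, appears in \citet{wang2022}, \citet{nikolakakis2023} and \citet{wang2026a}. The idea of grouping the gradient with the self-weight $W_{kk}$ is due to \citet{lebars2024}. Our contribution is to randomize the skipped example over the whole network \emph{before} comparing the runs, so that a plain maximum over agents gives the bound.

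\section{Background}

\subsection{Generalization in Decentralized Learning}

The dataset $S$ consists of independent examples $Z_{ik}\sim\mathcal D_k$, for $1\le i\le n$ and $1\le k\le m$. Agent $k$ holds $Z_{1k},\dots,Z_{nk}$, and the distributions $\mathcal D_k$ may differ. For a measurable loss $\ell$ and $\theta\in\RR^d$, the local, population and empirical risks are
\[
R_k(\theta)=\EE_{Z\sim\mathcal D_k}[\ell(\theta;Z)],\qquad
R(\theta)=\frac1m\sum_{k=1}^mR_k(\theta),\qquad
R_S(\theta)=\frac1{mn}\sum_{k=1}^m\sum_{i=1}^n\ell(\theta;Z_{ik}).
\]
As usual, these risks are taken to be finite. All norms are Euclidean.

\subsection{Decentralized SGD}

The agents start from a fixed point $\theta^{(0)}$. At iteration $t$, agent $k$ picks an index $I_k^t\in\{1,\dots,n\}$, and we write $f_k^t=\ell(\cdot\,;Z_{I_k^tk})$. Given stepsizes $\eta_t\ge0$ and a mixing matrix $W$, the two variants are
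\begin{align}
\theta_k^{(t+1)}&=\sum_{l=1}^mW_{kl}\big(\theta_l^{(t)}-\eta_t\nabla f_l^t(\theta_l^{(t)})\big),\tag{A}\\
\theta_k^{(t+1)}&=\sum_{l=1}^mW_{kl}\theta_l^{(t)}-\eta_t\nabla f_k^t(\theta_k^{(t)}).\tag{B}
\end{align}
The standard algorithm draws the indices independently and uniformly. We only require that the array $I=(I_k^t)$ be independent of $S$. The expected generalization error of agent $k$ after $T$ iterations is
\[
\epsilon_k=\EE\big[R(\theta_k^{(T)})-R_S(\theta_k^{(T)})\big].
\]

\subsection{Main Assumptions}

\begin{assumption}[$L$-Lipschitzness]\label{ass:lip}
Each $\ell(\cdot\,;z)$ is differentiable, with $\|\nabla\ell(\theta;z)\|\le L$ for all $\theta$.
\end{assumption}

\begin{assumption}[$\beta$-smoothness]\label{ass:smooth}
Each $\nabla\ell(\cdot\,;z)$ is $\beta$-Lipschitz on $\RR^d$, where $\beta>0$.
\end{assumption}

\begin{assumption}[Mixing matrix]\label{ass:W}
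The entries of $W$ are nonnegative and each row sums to one.
\end{assumption}

These are the assumptions of \citet{lebars2024}, who also ask that the columns of $W$ sum to one. We use one classical property of gradient steps \citep[see][]{polyak1987,hardt2016} and include its proof. The case $\mu=0$ means plain convexity.

\begin{lemma}[Gradient map]\label{lem:step}
Let $f:\RR^d\to\RR$ be $\beta$-smooth and $\mu$-strongly convex, with $\mu\ge0$. If $0\le\eta(\beta+\mu)\le2w$, then $G(x)=wx-\eta\nabla f(x)$ is $(w-\eta\mu)$-Lipschitz.
\end{lemma}

\begin{proof}
If $f$ is $C^2$, the Jacobian of $G$ is symmetric with eigenvalues in $[w-\eta\beta,\,w-\eta\mu]$. As $w-\eta\beta\ge-(w-\eta\mu)$, its norm is at most $w-\eta\mu$. In general, convolve $f$ with a smooth probability density supported in the centered ball of radius $r$. This average of translates of $f$ is $C^2$, satisfies the same hypotheses, and has gradient within $\beta r$ of $\nabla f$. Let $r\to0$.
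\end{proof}

\section{Generalization Error for Convex Losses}

\subsection{General Convexity}\label{sec:general}

\begin{theorem}[\citealp{lebars2024}, Theorem~3.1]\label{thm:convex}
Suppose that each $\ell(\cdot\,;z)$ is convex and that Assumptions~\ref{ass:lip}--\ref{ass:W} hold. Run Variant~B with $\eta_t\le2\min_kW_{kk}/\beta$. Then, for every agent $k$,
\[
|\epsilon_k|\le\frac{2L^2}{mn}\sum_{t=0}^{T-1}\eta_t .
\]
\end{theorem}

\begin{proof}
Draw $(i,j)$ uniformly from $\{1,\dots,n\}\times\{1,\dots,m\}$, independently of $(S,I)$. Let $b_k^t$ be the indicator of the event $(I_k^t,k)=(i,j)$, so that $\EE[b_k^t]=1/(mn)$ for all $k$ and $t$. Define the \emph{held-out run} $\Tt$ as D-SGD with the same starting point and with $(1-b_k^t)f_k^t$ in place of $f_k^t$. It skips every gradient that would use the example in position $(i,j)$.

Consider the $2L$-Lipschitz function $g(\theta)=R_j(\theta)-\ell(\theta;Z_{ij})$. The true run does not depend on $(i,j)$, so averaging over $(i,j)$ gives $\EE[g(\theta_k^{(T)})]=\epsilon_k$. Given $(i,j)$ and $I$, the held-out run is independent of $Z_{ij}$, so averaging over $Z_{ij}$ gives $\EE[g(\Tt_k^{(T)})]=0$. Therefore
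\begin{equation}\label{eq:link}
|\epsilon_k|\le2L\,\delta_T,\qquad\text{where}\quad\delta_t=\max_l\,\EE\|\theta_l^{(t)}-\Tt_l^{(t)}\|.
\end{equation}

With $G(x)=W_{kk}x-\eta_t\nabla f_k^t(x)$, the difference of the two updates is
\begin{equation}\label{eq:step}
\theta_k^{(t+1)}-\Tt_k^{(t+1)}
=G(\theta_k^{(t)})-G(\Tt_k^{(t)})
+\sum_{l\ne k}W_{kl}\big(\theta_l^{(t)}-\Tt_l^{(t)}\big)
-\eta_tb_k^t\nabla f_k^t(\Tt_k^{(t)}).
\end{equation}
By Lemma~\ref{lem:step}, $G$ is $W_{kk}$-Lipschitz. The expected norm of~\eqref{eq:step} is thus at most $\sum_lW_{kl}\delta_t+\eta_tL\,\EE[b_k^t]$, which gives
\[
\delta_{t+1}\le\delta_t+\frac{\eta_tL}{mn}.
\]
Since $\delta_0=0$, summing over $t$ and using~\eqref{eq:link} proves the theorem.
\end{proof}

The order of the operations is what keeps the proof short. For a fixed position $(i,j)$ and uniform sampling, agent $j$ is perturbed with probability $1/n$ and no other agent is perturbed directly. A maximum over agents then loses a factor $m$, which the proofs of \citet{richards2020} and \citet{lebars2024} avoid by keeping a vector of distances and the powers of $W$. For a random position, every agent is perturbed with probability $1/(mn)$, and all we need from the graph is that an average does not exceed a maximum. Skipping the example, rather than replacing it, removes the second dataset and makes~\eqref{eq:step} valid whichever index is drawn.

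\begin{remark}
The bound also holds for the network average $\frac1m\sum_k\theta_k^{(T)}$. The two expectations of $g$ are computed in the same way, and the averages of the two runs are at expected distance at most $\delta_T$.
\end{remark}

\subsection{Strong Convexity}\label{sec:strong}

A strongly convex loss has unbounded gradients on $\RR^d$. Following \citet{lebars2024}, we therefore fix a compact convex set $\Theta$ containing $\theta^{(0)}$. \emph{Projected} Variant~B applies the Euclidean projection onto $\Theta$ to the right-hand side of~(B).

\begin{theorem}\label{thm:strong}
Suppose that each $\ell(\cdot\,;z)$ is $\mu$-strongly convex with $\mu>0$, that Assumption~\ref{ass:lip} holds on $\Theta$, and that Assumptions~\ref{ass:smooth} and~\ref{ass:W} hold. Run projected Variant~B with $\eta_t\le2\min_kW_{kk}/(\beta+\mu)$. Then, for every agent $k$,
\[
|\epsilon_k|\le\frac{2L^2}{\mu mn}.
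\]
\end{theorem}

\begin{proof}
Project the held-out run as well. Both runs stay in $\Theta$, so~\eqref{eq:link} holds. The right-hand side of~\eqref{eq:step} is now the difference before projection, and projecting does not increase distances. By Lemma~\ref{lem:step}, $G$ is $(W_{kk}-\eta_t\mu)$-Lipschitz, hence
\[
\delta_{t+1}\le(1-\eta_t\mu)\,\delta_t+\eta_t\mu\cdot\frac{L}{\mu mn}.
\]
Since $\mu\le\beta$, we have $\eta_t\mu\le1$, and $\delta_t\le L/(\mu mn)$ follows by induction.
\end{proof}

Every constant stepsize $\eta\le\min_kW_{kk}/\beta$ is admissible, so this contains Theorem~3.3 of \citet{lebars2024} and halves its constant.

\section{Generalization Error for Non-Convex Losses}\label{sec:nonconvex}

Without convexity, an early perturbation may be amplified by all the later steps. We use the remedy of \citet{hardt2016}, also adopted by \citet{lebars2024}: when the held-out example is drawn early, we rely on the boundedness of the loss.

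\begin{theorem}[\citealp{lebars2024}, Theorem~4.1]\label{thm:nonconvex}
Suppose that $\ell$ takes values in $[0,1]$ and that Assumptions~\ref{ass:lip}--\ref{ass:W} hold. Run Variant~A or~B with $\eta_t\le c/(t+1)$, where $c>0$, and set $q=\beta c$. Then, for every agent $k$,
\[
|\epsilon_k|\le\Big(1+\frac1q\Big)(2cL^2)^{\frac1{q+1}}\,\frac{T^{\frac q{q+1}}}{n\,m^{\frac1{q+1}}}.
\]
\end{theorem}

\begin{proof}
Define $(i,j)$, $b_k^t$, $\Tt$ and $g$ as in the proof of Theorem~\ref{thm:convex}, for the chosen variant. Set
\[
\tau=(2cL^2T^q/m)^{1/(q+1)},\qquad t_0=\min\{\lfloor\tau\rfloor,T\}.
\]
Let $\mathcal E$ be the event that $b_l^t=0$ for all $l$ and all $t<t_0$. A union bound gives $\mathbb P(\mathcal E^c)\le t_0/n$. Write $u_l^t=\theta_l^{(t)}-\Tt_l^{(t)}$ and $\Delta_t=\max_l\EE[\|u_l^t\|\1_{\mathcal E}]$, so that $\Delta_{t_0}=0$. Since $\mathcal E$ is determined by $(i,j)$ and $I$, we still have $\EE[g(\Tt_k^{(T)})\1_{\mathcal E}]=0$. As $|g|\le1$,
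\[
|\epsilon_k|=\Big|\EE\big[g(\theta_k^{(T)})\1_{\mathcal E^c}\big]+\EE\big[\big(g(\theta_k^{(T)})-g(\Tt_k^{(T)})\big)\1_{\mathcal E}\big]\Big|\le\frac{t_0}n+2L\Delta_T .
\]

The gradients used by agent $l$ in the two runs differ by
\[
v_l^t=\nabla f_l^t(\theta_l^{(t)})-(1-b_l^t)\nabla f_l^t(\Tt_l^{(t)}),\qquad\text{with}\quad\|v_l^t\|\le\beta\|u_l^t\|+Lb_l^t .
\]
The vector $u_k^{t+1}$ equals $\sum_lW_{kl}(u_l^t-\eta_tv_l^t)$ in Variant~A and $\sum_lW_{kl}u_l^t-\eta_tv_k^t$ in Variant~B. Either way, with $s=t+1$,
\[
\Delta_s\le\Big(1+\frac qs\Big)\Delta_{s-1}+\frac{cL}{mns}.
\]
Unrolling from $t_0$ and using $\prod_{r=s+1}^T(1+q/r)\le\exp\big(q\sum_{r=s+1}^T1/r\big)\le(T/s)^q$, we get $2L\Delta_T\le\frac1n\sum_{s=t_0+1}^T(\tau/s)^{q+1}$. By the choice of $t_0$,
\[
n|\epsilon_k|\le\sum_{s=1}^T\min\big\{1,(\tau/s)^{q+1}\big\}\le\int_0^\infty\min\big\{1,(\tau/x)^{q+1}\big\}\,dx=\Big(1+\frac1q\Big)\tau .\qedhere
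\]
\end{proof}

The original statement also assumes that $\min_kW_{kk}>0$ and that the stepsizes are non-increasing; neither is needed. The original proof sets the integer $t_0$ equal to the real number $\tau$. The comparison with an integral shows that rounding it costs nothing.

\section{Conclusion}

The graph-independent generalization bounds for D-SGD all follow from holding out one example chosen uniformly in the network. At each iteration, every agent meets this example with probability $1/(mn)$, and averaging between agents cannot increase the largest expected distance between the two runs. What remains is a scalar recursion of the same form as for centralized SGD on $mn$ examples.

\begin{thebibliography}{99}

\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.

\bibitem[Hardt et~al.(2016)]{hardt2016}
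M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.

\bibitem[Le~Bars et~al.(2024)]{lebars2024}
B.~Le~Bars, A.~Bellet, M.~Tommasi, K.~Scaman, and G.~Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. In \emph{ICML}, PMLR 235:26215--26240, 2024. arXiv:2306.02939.

\bibitem[Lian et~al.(2017)]{lian2017}
X.~Lian, C.~Zhang, H.~Zhang, C.-J. Hsieh, W.~Zhang, and J.~Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. In \emph{NeurIPS}, 2017.

\bibitem[Liang et~al.(2026)]{liang2026}
Y.~Liang, Y.~Sun, X.~Cao, and L.~Shen. Stability and generalization of push-sum based decentralized optimization over directed graphs. arXiv:2602.20567, 2026.

\bibitem[Nedi\'c and Ozdaglar(2009)]{nedic2009}
A.~Nedi\'c and A.~Ozdaglar. Distributed subgradient methods for multi-agent optimization. \emph{IEEE Transactions on Automatic Control}, 54(1):48--61, 2009.

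\bibitem[Nikolakakis et~al.(2023)]{nikolakakis2023}
K.~E. Nikolakakis, A.~Karbasi, and D.~Kalogerias. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv:2305.02247, 2023.

\bibitem[Polyak(1987)]{polyak1987}
B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem[Richards and Rebeschini(2020)]{richards2020}
D.~Richards and P.~Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. \emph{JMLR}, 21, 2020. arXiv:1809.06958.

\bibitem[Schliserman and Koren(2022)]{schliserman2022}
M.~Schliserman and T.~Koren. Stability vs implicit bias of gradient methods on separable data and beyond. In \emph{COLT}, 2022. arXiv:2202.13441.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{shalev2014}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

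\bibitem[Sun et~al.(2021)]{sun2021}
T.~Sun, D.~Li, and B.~Wang. Stability and generalization of decentralized stochastic gradient descent. In \emph{AAAI}, 2021. arXiv:2102.01302.

\bibitem[Taheri and Thrampoulidis(2023)]{taheri2023}
H.~Taheri and C.~Thrampoulidis. On generalization of decentralized learning with separable data. In \emph{AISTATS}, 2023. arXiv:2209.07116.

\bibitem[Wang et~al.(2022)]{wang2022}
P.~Wang, Y.~Lei, Y.~Ying, and D.-X. Zhou. Stability and generalization for Markov chain stochastic gradient methods. In \emph{NeurIPS}, 2022.

\bibitem[Wang et~al.(2026a)]{wang2026a}
J.~Wang, Z.~Wen, P.~Luo, D.~Li, and T.~Sun. Stability and generalization for decentralized Markov SGD. arXiv:2605.01701, 2026.

\bibitem[Wang et~al.(2026b)]{wang2026b}
J.~Wang, P.~Luo, Z.~Wen, D.~Li, and T.~Sun. Unveiling high-probability generalization in decentralized SGD. arXiv:2605.10205, 2026.

\bibitem[Zeng and Lei(2025)]{zeng2025}
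S.~Zeng and Y.~Lei. Stability and generalization analysis of decentralized SGD: Sharper bounds beyond Lipschitzness and smoothness. In \emph{ICML}, PMLR 267:74098--74132, 2025.

\bibitem[Zhu et~al.(2022)]{zhu2022}
T.~Zhu, F.~He, L.~Zhang, Z.~Niu, M.~Song, and D.~Tao. Topology-aware generalization of decentralized SGD. In \emph{ICML}, 2022. arXiv:2206.12680.

\end{thebibliography}

\end{document}
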